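# Seasons, selection and the adaptive toolbox: how faint environmental change can make blind adaptation tractable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adapting a toolbox of heuristics to an environment is NP-hard, even if the environment changes slowly. This leaves open when mutation and selection could produce ecological rationality. We give conditions under which they do, and change is one of them. We study a blind process that makes a small change to one cue–action rule at a time, weakens rules more often than it strengthens them, and selects on geometric-mean success. Suppose that some toolbox is correct up to a small inverse-polynomial error, and that what evolves need not meet a size bound. We prove that an inverse-polynomial seasonal swing in base rates brings time-averaged ecological rationality to $1-\varepsilon$ in polynomially many steps, for every distribution of situations. Yet in some such environments with $n$ events, making either season permanent leaves every hill climber at a cue-blind starting point for $2^{\Omega(n^{1/3})}$ steps. Here a hill climber accepts a mutation with probability at most its selective advantage. When each situation has one satisfactory action, the positive result extends, with suitable parameters, to every weighted vote that tolerates inverse-polynomial relative errors in its weights. For explicitly listed environments with binary cues, this robustness characterizes what the process can evolve in polynomial time.

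**Keywords** Ecological rationality · Adaptive toolbox theory · Evolvability · Fluctuating selection · Decision lists · Robustness · Tractability

## 1 Introduction

A naturalist who credits people with a certain kind of rationality should be able to say how they could have acquired it. Adaptive Toolbox theory has a short answer. We carry simple heuristics that fit our environment, and they fit because adaptation made them fit.

Otworowska et al. (2018) showed that this answer hides an NP-hard problem. Rich et al. (2021) showed that the problem stays hard if a good toolbox is promised to exist, and also if the toolbox only has to follow a slowly changing environment. They suggested that hill climbing would be trapped at poor solutions, and they called for a search for constraints that make adaptation tractable.

That search faces two obstacles. The first is to find a version of the problem that some algorithm can solve. One is known: if a perfect toolbox exists and size is no concern, greedy algorithms will do (Rivest 1987; Ehrenfeucht and Haussler 1989). But these algorithms inspect individual situations and work out which rule to blame. Selection only compares the overall success of a mutant with that of its parent. The second obstacle, then, is to show that a process as uninformed as this can succeed.

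We show that it can, provided the environment does *not* stay the same. Our process changes the strength of one randomly chosen rule by a small percentage. It weakens more often than it strengthens, and it selects on geometric-mean success. What evolves is a system of competing rules with no prescribed bound on its size. We obtain four results.

1. If some toolbox is perfect up to a small inverse-polynomial error, faint seasons suffice for near-perfect average performance in polynomially many steps. With two actions, a season merely makes one of them slightly more often the right one.
2. There are environments with a perfect heuristic in which every hill climber, started at a suitable cue-blind strategy, is stuck for $2^{\Omega(n^{1/3})}$ steps in each season taken alone.
3. Under the same assumption on toolboxes, seasons can be replaced by *any* history in which situations arrive or leave one at a time at a fixed pace. If the environments have polynomial size, the lineage comes to handle almost all of these situations correctly at the moment of change.
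4. If satisfactory actions are unique, the result extends to all weighted votes that are robust to small relative errors. The mutational bias must then be small, and choice sharp, relative to that robustness. This covers tallying, which cannot in general be written as a fast-and-frugal tree. For explicit environments with binary cues, robustness is also necessary.

The closest earlier work uses Valiant's (2009) model of evolvability, where fast-and-frugal trees are known as decision lists. When fitness is plain accuracy, decision lists cannot evolve for all distributions (Feldman 2008). Under quadratic loss they can, but the construction encodes the run of a learning algorithm in specially designed, nearly neutral mutations (Feldman 2009). Simple processes that use only beneficial mutations are known for the uniform distribution (Michael 2012) and for linear rules with a large margin (Feldman 2011). In general the latter covers decision lists only up to logarithmic length. Our result has no restriction on distribution or length, and uses point mutations only.

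In that literature, change has mainly been treated as a disturbance to be survived (Kanade et al. 2010). Benefits of change have been seen in simulations (Kashtan et al. 2007) and proved for specially constructed fitness functions (Rohlfshagen et al. 2009). Kaznatcheev (2020) obtains an exponential gain from a different source, frequency-dependent selection. We know of no earlier proof that faint fluctuation lets point mutations solve a standard class of learning problems on which hill climbing otherwise fails.

### 1.1 Overview

Section 2 sets out the model. Section 3 explains the proof method and states the results, with sketches. Section 4 considers objections and draws lessons. Complete proofs are in the Appendix.

## 2 Formalizing toolbox evolution

### 2.1 Computational-level theory

We start with an informal statement of what has to be explained.

> **Toolbox Evolution** (informal)
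> *Input:* A history of environments, and a mind in which cue–action rules compete for control.
> *Output:* A lineage of minds, produced by blind mutation and selection, that is ecologically rational most of the time.

Let $A$ be a set of $J\ge2$ actions. A *situation* $s$ specifies which of $n$ events occur, together with a nonempty set $D(s)\subseteq A$ of satisfactory actions. An *environment* $\mu$ is a probability distribution on finitely many situations. The environments of Rich et al. correspond to uniform distributions on multisets.

A *cue* is an event or its negation. A *fast-and-frugal tree* is a list of cue–action pairs followed by a default action, and it follows the first cue that holds. A *toolbox* is such a list, called the selector, whose entries point to heuristics in place of actions.

**Definition 2.1** A *repertoire* consists of $N$ rules. Rule $r$ recommends an action $a(r)$ and has activation $x_r(s)\ge0$ in situation $s$. Each action has a default rule whose activation is always $1$. A *mind* is a vector $w$ of positive weights on the rules. It gives action $a$ the support
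$$V_a(s,w)=\sum_{r:\,a(r)=a}w_r\,x_r(s)$$
and chooses $a$ with probability $\pi_a=V_a^\gamma/\sum_{a'}V_{a'}^\gamma$, where $\gamma\ge1$ is a fixed *sharpness*. Its success probability, ecological rationality and *spread* are
$$p(s,w)=\sum_{a\in D(s)}\pi_a,\qquad er(\mu,w)=\mathbb E_{s\sim\mu}\,p(s,w),\qquad \operatorname{sp}(w)=\ln\frac{\max_r w_r}{\min_r w_r}.$$

This is Luce's (1959) choice rule. For $\gamma=1$ and binary activations, a mind is a lottery over fast-and-frugal trees built from its rules: draw the rules in random order, in proportion to their weights, and follow the first that applies.

Throughout, we assume:

> $(\ast)$ Either $\gamma=1$, or every situation has exactly one satisfactory action.

We next say what it means for a history to allow ecological rationality.

**Definition 2.2** A mind $w^*$ *handles $s$ with margin* $\rho>0$ if
$$\sum_{a'\in D(s)}V_{a'}(s,w^*)\ \ge\ e^{\rho}\,V_a(s,w^*)\qquad\text{for every }a\notin D(s).$$
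A *history* is a sequence of environments $\mu_0,\dots,\mu_{T-1}$, fixed in advance. It is *$(\rho,\eta,B,W)$-habitable* if it splits into $W$ consecutive *eras*, each with a *target* mind of spread at most $B$. In every environment of its era, the target must handle a random situation with margin $\rho$ with probability at least $1-\eta$.

The margin is relative to the votes cast in the situation at hand. It measures robustness to mutation, since the satisfactory side still wins if every weight changes by a factor of less than $e^{\rho/2}$.

**Definition 2.3** Let $0<\lambda\le1$. For each action $a$, the *$a$-season* of an environment $\mu$ is the environment $\nu_a$ with
$$\nu_a(s)\ \propto\ \mu(s)\Bigl(1+\lambda\,\frac{\mathbf 1[a\in D(s)]}{|D(s)|}\Bigr).$$
A history is *seasonal*, with amplitude $\lambda$ and period $P$, if it consists of *years* of $P$ steps with the following property. Each year has a *base* environment, and each season of that base is in force for at least $P/(2J)$ steps reserved for it. The history is *centred on* $\mu$ if every base is $\mu$ and every $\mu_t$ is a mixture of the seasons of $\mu$.

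Seasons change only how often situations occur, and only slightly. They never change which action is right. The unreserved steps can be used for gradual transitions.

The fitness of a mind is the logarithm of its geometric-mean success,
$$F_\mu(w)=\mathbb E_{s\sim\mu}\ln p(s,w).$$
This is the appropriate measure when chances of getting through successive situations multiply. Theorem 3.4 treats a bounded alternative.

**Definition 2.4** The *point-mutation process* has a step size $0<\sigma\le1/\gamma$ and a bias $0<\beta<1$. At step $t$ it picks a rule uniformly at random. It multiplies that rule's weight by $e^{-\sigma}$ with probability $(1+\beta)/2$, and by $e^{\sigma}$ otherwise. The resulting mutant $w'$ has advantage $\Delta=F_{\mu_t}(w')-F_{\mu_t}(w_t)$. It replaces $w_t$ with a probability that differs from $\max(\Delta,0)$ by at most $\gamma^2\sigma^2$.

This is an origin–fixation model (McCandlish and Stoltzfus 2014). We speak of *pure selection* when the acceptance probability is exactly $\max(\Delta,0)$. The tolerance also accommodates finite populations with genetic drift, and advantages estimated from polynomially many sampled situations (Appendix A.1).

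> **Toolbox Evolution**
> *Input:* A repertoire, an initial mind $w_0$, a habitable seasonal history, and $\varepsilon\in(0,1)$.
> *Output:* A lineage generated by the point-mutation process whose *average error*
> $$\bar e=\frac1T\sum_{t<T}\mathbb E\bigl[1-er(\text{base at time }t,\ w_t)\bigr]$$
> is at most $\varepsilon$.

### 2.2 Illustration

The *pair repertoire* contains the rule "if $c$ and $c'$, then $a$" for every action $a$ and every ordered pair $(c,c')$ of cues. We allow the trivial cue that always holds, so $N=(2n+1)^2J$. This repertoire contains no knowledge of the environment. It includes "if he smiles and asks for money, trust him" alongside the opposite rule.

We also allow heuristics that tally. A *$K$-tally* gives positive integer votes, at most $K$ in total, to some cue–action pairs. It selects the action with strictly the most votes among the pairs whose cues hold. A tie counts as an error.

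**Lemma 2.1** *For each toolbox below, some mind over the pair repertoire handles, with margin $\rho$, every situation in which the toolbox acts satisfactorily.*

(a) *If the heuristics are fast-and-frugal trees, any $\rho>0$ can be attained, with spread at most $N(\rho+\ln N)$.*

(b) *If they are fast-and-frugal trees and $K$-tallies, $\rho=1/(2K)$ can be attained, with spread at most $(N+1)\ln(2NK)$.*

To see informally why seasons matter, imagine a mind that is undecided about smiling strangers. In a season with slightly more honest strangers, selection favours strengthening the trusting rules and weakening the distrusting ones. The next season reverses this. Since weakening mutations are more common, both groups of rules end the year a little weaker.

Rules involved in contested decisions therefore sink, and rules that were being drowned out gain influence. This happens even when no rule has any advantage over the year as a whole. The work lies in showing that it leads to a good mind, and does so quickly.

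## 3 Computational complexity analyses

### 3.1 Primer on potential arguments

To bound the running time of a process, one looks for a nonnegative quantity, a *potential*, that falls for as long as work remains. Fitness is of no use here, because what is gained in one season can be lost in the next.

We compare the current mind with a target $w^*$ instead. Put $\phi_r=w_r^*/w_r$ and
$$\Psi=N\ln\Bigl(\frac1N\sum_r\phi_r\Bigr)-\sum_r\ln\phi_r .$$
The inequality of arithmetic and geometric means gives $\Psi\ge0$. The form of this potential comes from Karmarkar's (1984) algorithm for linear programming. We will show that mutation and selection lower it, up to a small error, in *every* environment that the target handles. Changes of season therefore cannot undo the progress.

For a $(\rho,\eta,B,W)$-habitable history, define
$$\kappa=\eta+e^{-\gamma\rho/2}+\gamma\sigma,\qquad C=N\bigl(\operatorname{sp}(w_0)+2WB\bigr),\qquad U=\frac{C+17\gamma\kappa\sigma^2T}{\beta}.$$
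Let $G_t$ be the *selection pressure* at step $t$: the $\ell_1$-norm of the gradient of $F_{\mu_t}$ at $w_t$, taken with respect to the logarithms of the weights.

**Lemma 3.1** *In any $(\rho,\eta,B,W)$-habitable history, if $\beta\le\tanh(\rho/4)$, then*
$$\sum_{t<T}\mathbb E\,G_t\le\frac{2NU}{\sigma^2}\qquad\text{and}\qquad \sigma\,\mathbb E[\text{number of accepted mutations}]\le U .$$

*Proof (sketch)* Scaling all weights together changes nothing, so upward and downward selection pressures balance exactly. The bias then makes $\sum_r\ln w_r$ fall at a rate proportional to $G_t$. Robustness of the target keeps $\sum_r\phi_r$ from growing appreciably. Hence $\Psi$ falls at a rate proportional to $G_t$, and it cannot fall below zero. □

The lemma says that the lineage soon feels little selection on average, however the environment moves within an era. In a fixed environment this may mean only that it is stuck. To feel little selection in *all* seasons, however, a mind must make few errors.

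### 3.2 Tractability results

Our bounds are expressed through the quantity
$$\mathcal E=\frac N\beta\,\bigl(1+\gamma^2\sigma^2P\bigr)\Bigl(\frac{C}{\sigma^2T}+\kappa\Bigr).$$

**Theorem 3.1** *Let the history be seasonal and $(\rho,\eta,B,W)$-habitable, and let $\beta\le\tanh(\rho/4)$. From every initial mind,*
$$\bar e\le 1100\,J^2\,\mathcal E/\lambda .$$
*In particular, put $\tau=\beta\varepsilon\lambda/(8800NJ^2)$. Then $\bar e\le\varepsilon$ whenever*
$$\eta\le\tau,\qquad e^{-\gamma\rho/2}\le\tau,\qquad \gamma\sigma\le\min\{\tau,P^{-1/2}\},\qquad T\ge C/(\sigma^2\tau).\tag{1}$$

*Proof (sketch)* The differences between seasons isolate the situations in which a given action is satisfactory. These situations all push that action's rules upward, so their pressures cannot cancel. The total push bounds the error rate, and Lemma 3.1 bounds the push. □

Nothing in the theorem depends on the number of situations or on how they are distributed. Combining it with Lemma 2.1 gives the result for toolboxes.

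**Corollary 3.1** *Use the pair repertoire in a seasonal history with $W$ eras. Suppose that each era has a toolbox, of any size, that acts satisfactorily with probability at least $1-\tau$ in each of its environments. Consider either of two cases.*

(a) *The heuristics are fast-and-frugal trees, $\gamma=1$, and $\beta\in(0,1)$ is any constant.*

(b) *The heuristics are fast-and-frugal trees and $K$-tallies, satisfactory actions are unique, $\beta=\tanh(1/(8K))$, and $\gamma=4K\ln(1/\tau)$.*

*With $\sigma=\min\{\tau,P^{-1/2}\}/\gamma$, we have $\bar e\le\varepsilon$ as soon as $T$ exceeds a polynomial in $n,J,W,P,\operatorname{sp}(w_0),1/\lambda,1/\varepsilon$ and, in case (b), $K$.*

The toolboxes of different eras may be unrelated. So the corollary includes re-adaptation, at a polynomial cost for each era.

One might suspect that the seasons are only a convenience of the proof. To test this, we consider a much wider class of processes. A *hill climber* may use any genotypes, each of which determines action probabilities as a function of the events. Its mutations may be arbitrarily large and costly to compute, provided their distribution depends only on the current genotype and the time. It accepts a mutant with probability at most $\max(\Delta,0)$.

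For an environment $\mu$ with actions $\{0,1\}$ and unique satisfactory actions, let $\mu^b$ be obtained by multiplying the frequencies of the situations that call for action $1$ by $b$, and renormalizing. Thus $\mu^1=\mu$, and the two seasons are $\mu^{1+\lambda}$ and $\mu^{1/(1+\lambda)}$.

**Theorem 3.2** *There is a constant $c>0$ such that, for all large $n$, there is a distribution over two-action environments $\mu$ on $n$ events with the following properties. Every $\mu$ has unique satisfactory actions and a perfect fast-and-frugal tree. Fix $b\in[1/2,2]$ and any hill climber. Run it in the constant environment $\mu^b$, from a genotype that always chooses action $1$ with probability $b/(1+b)$. The probability, over $\mu$ and the process, that any mutation is accepted within $T$ steps is at most $T\,2^{-cn^{1/3}}$. The expected ecological rationality of the starting genotype in $\mu$ is at most $1/2+2^{-cn^{1/3}}$.*

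*Proof (sketch)* By concavity, a mutant can gain only if its behaviour correlates with the right action. A theorem of Buhrman et al. (2007) supplies environments in which no behaviour chosen in advance does so noticeably. The use of that theorem against evolvability is due to Feldman (2008). □

These environments may contain exponentially many situations, which is immaterial to Corollary 3.1. Under pure selection the point-mutation process is itself a hill climber, and all the starting genotypes above are minds of spread at most $\ln2$. So one and the same process is stuck in permanent summer and stuck in permanent winter, yet succeeds from either starting point when the two alternate. The effect resembles Parrondo's paradox, in which two losing games combine into a winning one (Harmer and Abbott 1999).

We now turn to change of the kind studied by Rich et al., one situation at a time. It need be neither periodic nor random.

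**Theorem 3.3** *Let a $(\rho,\eta,B,W)$-habitable history consist of $I\ge2$ stages of $P$ steps, and let $\beta\le\tanh(\rho/4)$. In stage $i$, let the environment be uniform on a nonempty multiset $\Gamma_i$ of at most $m$ situations. Suppose that $\Gamma_{i+1}$ arises from $\Gamma_i$ by adding or removing one situation $s_i$. Then*
$$\frac1{I-1}\sum_{i=1}^{I-1}\mathbb E\bigl[1-p(s_i,w_{iP})\bigr]\le 300\,m\,\mathcal E .$$

*Proof (sketch)* If the mind often fails in $s_i$, then selection pressure is noticeable just before or just after the change. By Lemma 3.1 this happens rarely. □

When $s_i$ is added, $w_{iP}$ is the mind that exists *before* selection has responded to the addition. So the lineage comes to anticipate new situations. The bound is at most $\varepsilon$ under the conditions (1) with $\tau=\beta\varepsilon/(2400Nm)$, and Lemma 2.1 again makes all parameters polynomial for toolboxes.

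Robustness has often been linked to evolvability in biology (Wagner 2005). For our process the link is an equivalence.

**Corollary 3.2** *Consider a family of instances. Each consists of $N$ rules with activations in $\{0,1\}$ and a uniform distribution $\mu$ on $m$ situations with unique satisfactory actions. The following are equivalent.*

(i) *Every instance has a mind that handles all its situations with margin at least $1/\mathrm{poly}(N,m)$.*

(ii) *For every instance and all $\varepsilon,\lambda,P$, there are parameters with $\gamma,1/\beta,1/\sigma,T\le\mathrm{poly}(N,m,P,1/\lambda,1/\varepsilon)$, with $T$ a positive multiple of $P$, that give $\bar e\le\varepsilon$ from equal weights in every history centred on $\mu$.*

*Proof (sketch)* A robust mind can be compressed to polynomial spread, and then Theorem 3.1 applies. Conversely, a mind that is reliable in every situation has margin of order $1/\gamma$. □

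Finally, logarithmic fitness distinguishes between very small success probabilities, which one may find unrealistic. For a lineage that starts as a blank slate, a bounded fitness with diminishing returns is enough.

**Theorem 3.4** *Fix $\beta\in(0,1)$ and $\gamma=1$. Replace $\ln p$ in the definition of fitness by $p/(p+\delta)$, where $\delta=\varepsilon/(8J)$. Let $\mu$ have a perfect toolbox of fast-and-frugal trees. Use the pair repertoire, equal initial weights, and a history centred on $\mu$. There is a polynomial $q$ such that $\bar e\le\varepsilon$ whenever $\lambda\le1/q(n,J,P,1/\varepsilon)$, $\sigma=\lambda^4$, and $T$ is the least multiple of $P$ with $T\ge\lambda^{-10}$. Theorem 3.2 with $b=1$ also holds for this fitness.*

*Proof (sketch)* The new danger is that situations with very small success probability stop exerting pressure. But Lemma 3.1 bounds the distance that the lineage travels, and faint seasons can cost only a little base fitness per unit of distance. So few situations ever fall that low. □

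## 4 Discussion

The hardness results for toolbox adaptation suggested that environmental change could only add to the explanatory burden, since each change poses a new search problem. Our results show that change can also remove an obstacle. In the environments of Theorem 3.2 a perfect heuristic exists, but the pressures that its situations exert on a naive mind cancel almost exactly. A faint fluctuation disturbs the cancellation, and a mutational bias turns the resulting back-and-forth into progress.

The results also bring together two sets of conditions that Rich et al. distinguished: those under which ecological rationality is possible, and those under which it can be reached. In the setting of Corollary 3.2 they coincide, once "possible" is read as "possible for a mind whose weights need not be exact".

### 4.1 Objections

> **The Frugality Objection** *The evolved mind is a weighted system of many rules. It is not a toolbox of a prescribed size.*

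This is correct, and some such concession is unavoidable. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a toolbox of prescribed size, even when one is promised to exist (Rich et al. 2021, Theorem 3.2). Our minds have polynomial size, and for $\gamma=1$ each decision rests on one rule that mentions at most two cues. We do not show that few cues must be inspected to find that rule.

Likewise, we tolerate only an inverse-polynomial rate of exceptions. Constant rates are a source of hardness in their own right. For every constant $\epsilon>0$, it is NP-hard to find a linear rule with accuracy $1/2+\epsilon$ even when some conjunction has accuracy $1-\epsilon$ (Feldman et al. 2012).

> **The Easy Problem Objection** *With these concessions the problem was already known to be tractable.*

It was known to be tractable for a learner who sees individual situations. One classical method demotes whichever rules were responsible for a mistake (see Blum 1998), and our mechanism is a relative of it. But an evolutionary explanation cannot assume that anyone keeps such accounts. Theorem 3.2 shows that the difference matters, and Theorem 3.1 shows that seasons and mutational bias can supply the accounting.

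> **The Fine-Tuning Objection** *The bias and the fitness function were chosen to make the proof work.*

Both are substantive assumptions. For fast-and-frugal trees, however, any constant bias towards weakening will do, and it is plausible that a random change damages a mechanism more often than it improves it. For tallies the bias must also be small. We have not determined what happens with no bias at all.

As for fitness, Theorem 3.4 shows that the logarithm itself is not essential. We have no corresponding result for fitness that is linear in success. The polynomials are also of high degree, so the theorems establish tractability in the complexity-theoretic sense and do not estimate real evolutionary time.

> **The Drift Objection** *A real population could leave a plateau by genetic drift, without any seasons.*

Theorem 3.2 does not exclude this. It concerns selection alone, from particular cue-blind starting points, and specially designed neutral mutations can succeed in a fixed environment (Feldman 2009). Whether ordinary point mutations with drift can do so is left open here. The positive theorems hold with or without drift, so they do not depend on the answer.

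### 4.2 Lessons

Research on ecological rationality usually describes an environment by its long-run statistics, such as cue validities and redundancies. Our results show that these need not determine whether selection can find a good strategy. A constant history and a seasonal one can have nearly identical statistics at every moment, and still differ exponentially in the time that adaptation takes. An account of adaptation should therefore describe how the environment varies, and how mutation is biased.

The naturalist gains a conditional explanation. Where a robust and nearly perfect strategy exists and base rates fluctuate, small blind changes of the kind studied here reach its level of performance without foresight or unusual luck. Whether our ancestors met these conditions is an empirical question.

## A Appendix

We recall each result briefly before proving it. All hypotheses are as in the main text.

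### A.1 Preliminaries

We treat both fitness functions together. Write the fitness in situation $s$ as $\chi(\ln p(s,w))$, where $0\le\chi'\le1$ and $|\chi''|\le1$. For logarithmic fitness, $\chi$ is the identity. For $p/(p+\delta)$, it is a shifted logistic function, with $\chi'=p\delta/(p+\delta)^2$.

Put $\theta_r=\ln w_r$. Let $g(s,w)$ be the gradient of $\chi(\ln p(s,w))$ with respect to $\theta$, and let $g_\mu(w)=\mathbb E_{s\sim\mu}\,g(s,w)$. Let $z_r=w_rx_r(s)/V_{a(r)}$, so that the $z_r$ of each action sum to $1$. Differentiating gives, with $a=a(r)$,
$$g_r(s,w)=\gamma\chi' z_r\cdot\begin{cases}(1-p)\,\pi_a/p&\text{if }a\in D(s),\\ -\pi_a&\text{if }a\notin D(s).\end{cases}\tag{2}$$
Hence
$$\sum_r g_r(s,w)=0,\qquad \|g(s,w)\|_1=2\gamma\chi'(1-p),\qquad |g_r(s,w)|\le\gamma.\tag{3}$$
In particular, one mutation changes the fitness in any situation by at most $\gamma\sigma$.

Next consider directional derivatives along vectors of sup-norm at most $1$. The first derivatives of $y_a=\gamma\ln V_a$ are $\gamma$ times averages, and the second derivatives are $\gamma$ times covariances. Both are at most $\gamma$ in absolute value. Therefore $\ln\sum_{a\in X}e^{y_a}$, for any nonempty $X\subseteq A$, has first derivatives bounded by $\gamma$ and second derivatives bounded by $\gamma^2+\gamma\le2\gamma^2$.

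Since $\ln p$ is a difference of two such functions, the second derivatives of $\chi(\ln p)$ are bounded by $(2\gamma)^2+4\gamma^2=8\gamma^2$. Consequently,
$$\|g_\mu(w)-g_\mu(w')\|_1\le8\gamma^2\|\theta-\theta'\|_\infty,\tag{4}$$
and the mutation $\theta_r\mapsto\theta_r\pm\sigma$ has advantage within $4\gamma^2\sigma^2$ of $\pm\sigma\,g_\mu(w)_r$.

We can now justify the remarks after Definition 2.4. In a Moran population of size $M$, a mutant of relative fitness $e^\Delta$ fixes with probability $f=(1-e^{-\Delta})/(1-e^{-M\Delta})$. If $\Delta\le0$, then $f\le1/M$. If $\Delta>0$, then $\Delta-\Delta^2/2\le f\le\Delta+1/M$. As $|\Delta|\le\gamma\sigma$, any $M\ge2/(\gamma\sigma)^2$ meets the tolerance. Similarly, an estimate of $\Delta$ from at least $1/(\gamma\sigma)^2$ independent situations has expected absolute error at most $\gamma^2\sigma^2$.

### A.2 Toolboxes as robust minds

**Lemma 2.1** *Toolboxes of trees are matched with any margin $\rho$ and spread at most $N(\rho+\ln N)$. With $K$-tallies, they are matched with margin $1/(2K)$ and spread at most $(N+1)\ln(2NK)$.*

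*Proof* We flatten the toolbox, as in Blum (1992). Treat defaults as having the trivial cue. Delete repeated cues within the selector and within each tree, since a later copy can never fire.

Go through the selector in order and form a sequence of *tiers*. If selector cue $c$ points to a tree, each pair $(c',a)$ of that tree, in order, gives a tier containing the single rule $(c,c',a)$ with one vote. If $c$ points to a tally, its pairs $(c',a)$ together give one tier of rules $(c,c',a)$, carrying their votes. There are $k\le N$ nonempty tiers, and no rule lies in two. Whenever the toolbox selects an action, that action strictly wins the first tier that has an active rule.

Give a rule in tier $j$ the weight $Q^{-j}$ times its votes. Give every unused rule the weight $Q^{-k-1}$. If tier $j$ decides, the later and unused rules together contribute at most $NKQ^{-j-1}$, where $K=1$ in case (a).

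(a) Take $Q=Ne^\rho$. The selected action has support at least $Q^{-j}$, and any other action has at most $e^{-\rho}Q^{-j}$. The spread is at most $k\ln Q$.

(b) Take $Q=2NK$. If the selected action has $v\le K$ votes in tier $j$, any other action has support at most $(v-\tfrac12)Q^{-j}$. The ratio is at least $v/(v-\tfrac12)\ge e^{1/(2K)}$. The spread is at most $\ln K+k\ln Q$. □

### A.3 The potential argument

**Lemma 3.1** *In a habitable history with $\beta\le\tanh(\rho/4)$, we have $\sum_t\mathbb E\,G_t\le2NU/\sigma^2$, and the expected number of accepted mutations is at most $U/\sigma$.*

*Proof* Let $w^*$ be the target of the current era, and put $\Phi=\sum_r\phi_r$. Within an era,
$$\Psi=N\ln\Phi+\sum_r\theta_r+\text{constant}.$$
The condition on $\beta$ is equivalent to $(1+\beta)/(1-\beta)\le e^{\rho/2}$.

*Step 1: one situation.* Fix $s$ and $w$. Write $V_a=V_a(s,w)$ and $V_a^*=V_a(s,w^*)$, and let $R$ and $R^*$ be their respective sums over $a\in D(s)$. For every action $a$,
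$$\sum_{r:\,a(r)=a}\phi_rz_r=\frac{V_a^*}{V_a}.$$
Since $z_r\le1$, this implies $\sum_aV_a^*/V_a\le\Phi$. In both cases of $(\ast)$ we also have
$$\sum_{a\in D(s)}\frac{\pi_a}{p}\,\frac{V_a^*}{V_a}=\frac{R^*}{R},\qquad\text{and}\qquad\pi_a\le\Bigl(\frac{V_a}{R}\Bigr)^\gamma\ \text{ for }a\notin D(s).$$
Using (2) and $1-p=\sum_{a\notin D(s)}\pi_a$, we obtain
$$\sum_r\phi_r\bigl(\beta|g_r(s,w)|-g_r(s,w)\bigr)=\gamma\chi'\sum_{a\notin D(s)}\pi_a\Bigl[(1+\beta)\frac{V_a^*}{V_a}-(1-\beta)\frac{R^*}{R}\Bigr].\tag{5}$$
This is always at most $2\gamma\Phi$.

Suppose that $w^*$ handles $s$ with margin $\rho$. If the bracket for $a$ is positive, then
$$\frac{V_a}{R}<\frac{1+\beta}{1-\beta}\cdot\frac{V_a^*}{R^*}\le e^{-\rho/2},$$
and so $\pi_a\le e^{-\gamma\rho/2}$. For such $s$, therefore, (5) is at most $2\gamma e^{-\gamma\rho/2}\Phi$.

*Step 2: one environment.* Condition on the process up to step $t$, and write $g=g_{\mu_t}(w_t)$. The function $y\mapsto\beta|y|-y$ is convex. Averaging Step 1 over $s\sim\mu_t$ thus gives
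$$\sum_r\phi_r\bigl(\beta|g_r|-g_r\bigr)\le2\gamma\bigl(e^{-\gamma\rho/2}+\eta\bigr)\Phi.\tag{6}$$

*Step 3: one mutation.* Given that rule $r$ is picked, let $u_r$ and $d_r$ be the probabilities that its weight goes up and down. By A.1, the two mutations of $r$ are accepted with probabilities within $5\gamma^2\sigma^2$ of $\sigma\max(\pm g_r,0)$. Hence
$$\Bigl|u_r-d_r-\frac\sigma2\bigl(g_r-\beta|g_r|\bigr)\Bigr|\le5\gamma^2\sigma^2,\qquad u_r+d_r\le\frac\sigma2\bigl(|g_r|-\beta g_r\bigr)+5\gamma^2\sigma^2.\tag{7}$$
Also $u_r+d_r\le\gamma\sigma+\gamma^2\sigma^2\le2\gamma\sigma$.

Since $\sum_rg_r=0$, the expected change in $\sum_r\theta_r$ is
$$\frac\sigma N\sum_r(u_r-d_r)\le-\frac{\beta\sigma^2}{2N}G_t+5\gamma^2\sigma^3.$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, the expected change in $\Phi$ is at most
$$\frac1N\sum_r\phi_r\bigl[-\sigma(u_r-d_r)+\sigma^2(u_r+d_r)\bigr]\le\frac\Phi N\Bigl[\gamma\sigma^2\bigl(e^{-\gamma\rho/2}+\eta\bigr)+7\gamma^2\sigma^3\Bigr],$$
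by (6) and (7). The change in $\ln\Phi$ is at most the change in $\Phi$ divided by $\Phi$. Adding the two estimates gives
$$\mathbb E[\text{change in }\Psi]\le-\frac{\beta\sigma^2}{2N}G_t+12\gamma\kappa\sigma^2.\tag{8}$$

*Step 4: the whole history.* Initially $\Psi\le N\operatorname{sp}(\phi)\le N(\operatorname{sp}(w_0)+B)$. A change of target multiplies $\phi$ coordinatewise by a vector of spread at most $2B$, which raises $\Psi$ by at most $2NB$. The initial value and these jumps total at most $C$. Summing (8) and using $\Psi\ge0$, we get
$$\frac{\sigma^2}{2N}\sum_{t<T}\mathbb E\,G_t\le\frac{C+12\gamma\kappa\sigma^2T}{\beta}.\tag{9}$$
This proves the first claim.

By (7), step $t$ accepts a mutation with conditional probability at most $\sigma G_t/(2N)+5\gamma^2\sigma^2$. Multiply by $\sigma$, sum over $t$, and use (9) together with $\gamma\sigma\le\kappa$ and $\beta<1$. This proves the second claim. □

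We record a consequence for use below. Divide time into $I=T/P$ blocks of $P$ steps. Let $L_i$ be $\sigma$ times the number of mutations accepted in block $i$, and put
$$Y_i=\frac1P\sum_{t\in\text{block }i}G_t+8\gamma^2L_i .$$
Lemma 3.1 gives
$$\frac1I\sum_i\mathbb E\,Y_i\le\frac{U}{\sigma^2T}\bigl(2N+8\gamma^2\sigma^2P\bigr)\le136\,\gamma\,\mathcal E.\tag{10}$$
Let $w$ be any mind held during block $i$ or at its end. By (4), for every step $t$ of that block,
$$\|g_{\mu_t}(w)\|_1\le G_t+8\gamma^2L_i.\tag{11}$$

### A.4 Proofs of the main results

**Theorem 3.1** *In a habitable seasonal history, $\bar e\le1100J^2\mathcal E/\lambda$. The conditions (1) imply $\bar e\le\varepsilon$.*

*Proof* Take the years as blocks. Fix year $i$, with base $\mu$ and seasons $\nu_a$, and a mind $w$ held during that year. Put $S=\sum_a\|g_{\nu_a}(w)\|_1$. Average (11) over the steps reserved for each season and sum over the seasons. This gives $S\le2JY_i$.

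Let $\omega_a(s)=\mathbf 1[a\in D(s)]/|D(s)|$. Put $h_a=\mathbb E_\mu[\omega_a(s)\,g(s,w)]$ and $h=g_\mu(w)=\sum_ah_a$. By Definition 2.3,
$$Z_a\,g_{\nu_a}(w)=h+\lambda h_a$$
for normalizing constants $Z_a\in[1,2]$. Summing over $a$ gives $(J+\lambda)h=\sum_aZ_ag_{\nu_a}(w)$, so $J\|h\|_1\le2S$. It follows that
$$\lambda\sum_a\|h_a\|_1\le2S+J\|h\|_1\le4S.$$

For a lower bound, keep only the coordinates of $h_a$ that belong to rules for action $a$. By (2),
$$\sum_a\|h_a\|_1\ \ge\ \sum_a\sum_{r:\,a(r)=a}(h_a)_r\ =\ \gamma\,\mathbb E_\mu\Bigl[\frac{\chi'(1-p)}{|D(s)|}\Bigr]\ \ge\ \frac\gamma J\,\mathbb E_\mu\bigl[\chi'(1-p)\bigr].$$
Together these give $\mathbb E_\mu[\chi'(1-p)]\le8J^2Y_i/(\lambda\gamma)$. Averaging over time and using (10),
$$\frac1T\sum_{t<T}\mathbb E\ \mathbb E_{s\sim\text{base at }t}\bigl[\chi'\cdot(1-p(s,w_t))\bigr]\le1100\,J^2\mathcal E/\lambda.\tag{12}$$
For logarithmic fitness $\chi'=1$, and the left side is $\bar e$.

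Finally, (1) gives $\mathcal E\le(N/\beta)\cdot2\cdot4\tau=\varepsilon\lambda/(1100J^2)$. □

**Corollary 3.1** *If each era has a toolbox with error at most $\tau$, then $\bar e\le\varepsilon$ after polynomially many steps.*

*Proof* In case (a), apply Lemma 2.1(a) with $\rho=\max\{2\ln(1/\tau),\,4\operatorname{artanh}\beta\}$. In case (b), apply Lemma 2.1(b). In both cases $(\ast)$ holds, $\beta\le\tanh(\rho/4)$, and $e^{-\gamma\rho/2}\le\tau$. The history is habitable with $\eta=\tau$ and polynomial $B$. So (1) holds once $T\ge C/(\sigma^2\tau)$, and this bound is polynomial. □

**Theorem 3.2** *For a suitable random environment with a perfect tree, a hill climber in $\mu^b$ leaves its cue-blind start within $T$ steps with probability at most $T\,2^{-cn^{1/3}}$.*

*Proof* For $x,y\in\{0,1\}^n$, let $f(x,y)=1$ if the largest $i$ with $x_i=y_i=1$ exists and is odd. Let $f(x,y)=-1$ otherwise.

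We use the theorem of Buhrman et al. (2007) that $f$ has discrepancy $2^{-\Omega(n^{1/3})}$. That is, there are a distribution $\nu$ on pairs $(x,y)$ and a number $d=2^{-\Omega(n^{1/3})}$ such that
$$\Bigl|\sum_{x\in X,\ y\in Y}\nu(x,y)f(x,y)\Bigr|\le d\qquad\text{for all }X,Y\subseteq\{0,1\}^n.$$

Draw $y$ from its marginal under $\nu$. Let $\mu$ draw the events $x$ from $\nu(\cdot\mid y)$. Let action $1$ be the satisfactory one if $f(x,y)=1$, and action $0$ otherwise. The tree that checks the events with $y_i=1$ in decreasing order of $i$ is perfect.

For any fixed $\varphi:\{0,1\}^n\to[-1,1]$,
$$\mathbb E_y\bigl|\mathbb E_{x\sim\mu}[f(x,y)\varphi(x)]\bigr|\le4d.\tag{13}$$
Indeed, the left side equals $\sum_{x,y}\nu(x,y)f(x,y)\varphi(x)\xi(y)$ for suitable signs $\xi(y)$. For fixed $\xi$, this sum is largest at some $\varphi$ with values $\pm1$. It then splits into four rectangles.

Put $q_0=b/(1+b)$. Consider a mutant that chooses action $1$ with probability $q_1(x)$. Let $Z\ge\min(1,b)$ be the normalizing constant of $\mu^b$. Using $\ln v\le v-1$, its advantage satisfies
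$$\Delta=\frac1Z\,\mathbb E_\mu\Bigl[b\,\mathbf 1_{f=1}\ln\frac{q_1}{q_0}+\mathbf 1_{f=-1}\ln\frac{1-q_1}{1-q_0}\Bigr]\le\frac{1+b}{Z}\,\mathbb E_\mu\bigl[f\cdot(q_1-q_0)\bigr].$$
As $(1+b)/Z\le3$, inequality (13) gives $\mathbb E_y\max(\Delta,0)\le12d$.

Until the first acceptance, all proposals come from the starting genotype. We may therefore draw them in advance, independently of $y$. By a union bound, some proposal is accepted with probability at most $12dT$.

The starting genotype has ecological rationality $\frac12+(q_0-\frac12)\,\mathbb E_\mu f$ in $\mu$. By (13), its expectation is at most $\frac12+4d$. Choose $c$ so that $12d\le2^{-cn^{1/3}}$ for all large $n$. □

**Theorem 3.3** *If situations enter or leave one at a time, the average error on them at the moment of change is at most $300\,m\,\mathcal E$.*

*Proof* Take the stages as blocks, and let $w=w_{iP}$. This mind ends stage $i$ and begins stage $i+1$. Averaging (11) over each of these stages gives $\|g_{\Gamma_i}(w)\|_1\le Y_i$ and $\|g_{\Gamma_{i+1}}(w)\|_1\le Y_{i+1}$. Moreover,
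$$\pm g(s_i,w)=|\Gamma_{i+1}|\,g_{\Gamma_{i+1}}(w)-|\Gamma_i|\,g_{\Gamma_i}(w).$$
By (3), it follows that $2\gamma(1-p(s_i,w))\le m(Y_i+Y_{i+1})$. Average over $i$, and use (10) and $I/(I-1)\le2$. The resulting bound is $272\,m\,\mathcal E$. □

**Corollary 3.2** *For explicit environments with binary activations and unique satisfactory actions, inverse-polynomial margin is equivalent to polynomial-time success of the process.*

*Proof* (i)⇒(ii). Let $w^*$ have margin $\rho$, where we may assume $\rho\le1$. Put $Q=16N/\rho$. Sort the weights in decreasing order, and cut the list into groups wherever the ratio of neighbours exceeds $Q$. Rescale the groups so that each such ratio becomes $Q$. The new mind has spread at most $N\ln Q$.

Fix a situation. Normalize the two minds so that they agree on the highest group containing an active rule, and let $M$ be the largest active weight. In both minds, every weight in a lower group is at most $M/Q$. So each support changes by at most $NM/Q=\rho M/16$.

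Let $R$ be the old support of the satisfactory action. It is the largest support, so $R\ge M$. The new support of that action is at least $(1-\rho/16)R\ge e^{-\rho/8}R$. The new support of any other action is at most $(e^{-\rho}+\rho/16)R\le e^{-\rho+3\rho/16}R$. The new mind therefore has margin at least $\rho/2$.

Now apply Theorem 3.1 with this target, $\eta=0$, $W=1$, $\beta=\tanh(\rho/8)$ and $\gamma=(4/\rho)\ln(1/\tau)$. The conditions (1) can be met with polynomial $1/\sigma$ and $T$.

(ii)⇒(i). Take $\varepsilon=1/(4m)$, $\lambda=1$ and $P=J$, and let the seasons follow each other in turn. Since $\bar e\le\varepsilon$, some mind has error at most $1/(4m)$ in $\mu$. It has $p\ge3/4$ in every situation, and hence margin at least $(\ln3)/\gamma$. □

**Theorem 3.4** *With fitness $p/(p+\delta)$, a perfect toolbox of trees, equal initial weights and sufficiently faint seasons, $\bar e\le\varepsilon$ after about $\lambda^{-10}$ steps.*

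*Proof* The history is centred on $\mu$, so $|\mu_t(s)-\mu(s)|\le\lambda\mu(s)$ for all $s$ and $t$. By (3), the advantage of a mutation in $\mu$ is therefore at least its advantage in $\mu_t$ minus $\lambda\sigma$. A mutation that is harmful in $\mu_t$ loses at most $\sigma$ there, and is accepted with probability at most $\sigma^2$. By Lemma 3.1, for every $t\le T$,
$$\mathbb E\,F_\mu(w_t)\ge F_\mu(w_0)-\lambda U-\sigma^3T.$$

With equal weights $p\ge1/J$ everywhere, so $1-F_\mu(w_0)\le\delta J=\varepsilon/8$. Fitness never exceeds $1$, and it is below $1/2$ wherever $p<\delta$. Hence the expected $\mu$-mass of the situations with $p(s,w_t)<\delta$ is at most $\varepsilon/4+2\lambda U+2\sigma^3T$.

Wherever $p\ge\delta$, we have $\chi'\ge\delta/(4p)\ge\delta/4$. Inequality (12) thus gives
$$\bar e\le\frac\varepsilon4+2\lambda U+2\sigma^3T+\frac{4400\,J^2\mathcal E}{\delta\lambda}.\tag{14}$$

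Take the target from Lemma 2.1(a) with $\rho=2\ln(1/\sigma)$, so that $\eta=0$ and $W=1$. For a suitable polynomial $q$, we have $\beta\le\tanh(\rho/4)$ and $\sigma^2P\le1$. Then $\lambda^{-2}\le\sigma^2T\le2\lambda^{-2}$ and $\kappa=2\lambda^4$. With constants depending only on $\beta$,
$$C=O\bigl(N^2\ln(N/\lambda)\bigr),\qquad U=O(C),\qquad\mathcal E=O(NC\lambda^2).$$
The last three terms of (14) are $O(C\lambda)$, $O(\lambda^2)$ and $O(J^3NC\lambda/\varepsilon)$. Each is at most $\varepsilon/4$ if $q$ is large enough.

For the final claim, note that $p/(p+\delta)$ is concave, with derivative between $0$ and $1$ at $p=1/2$. For $b=1$, a mutant therefore has $\Delta\le\bigl|\mathbb E_\mu[f\cdot(q_1-\frac12)]\bigr|$. The rest of the proof of Theorem 3.2 is unchanged. □
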